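# Shrinkage vs. Safety Labels: Tight Thresholds for Market Entry in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety requirement on an incumbent model provider can let a new company match it with far less data. Jagadeesan, Jordan and Steinhardt quantified this effect in a ridge regression marketplace. Their tight bounds need an incumbent with infinite data or an unconstrained entrant. Beyond the simplest case, they also measure safety on an idealized predictor, and tight bounds for the trained model were left open. We determine the market-entry threshold up to constants, with safety measured on the trained model, for any incumbent dataset size, any admissible pair of safety constraints, and all power-law exponents. The result holds for the true expected losses as well as for their deterministic equivalents. For smooth objectives, regularization can substitute for safety labels. This creates a plateau in the scaling law and a sharp transition in the threshold, across which halving the entrant's margin can square the data it needs. We also determine the threshold when companies may use arbitrary learning algorithms.

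## 1 Introduction

How much data does a new company need to compete with an established provider of machine learning models? The answer depends on what each company is required to do. An incumbent under close scrutiny gives up some performance for safety, and a less constrained entrant can use the resulting margin to make up for a smaller dataset.

Jagadeesan, Jordan and Steinhardt [JJS] formalized this in a linear regression marketplace. Each company labels its data with a mixture of a performance objective and a safety objective, and then runs ridge regression. Their main results (Theorems 1, 4 and 5) characterize the *market-entry threshold* $N_E^*$, the amount of data with which the entrant matches the incumbent. These results have three restrictions.

1. Either the incumbent has infinite data or the entrant has no safety constraint.
2. Safety is evaluated on an infinite-data, unregularized predictor. For the predictor that is actually trained, Appendix E of [JJS] extends Theorem 1. For the other two theorems it gives only upper bounds, under the assumption that a smoothness exponent $\delta$ is at most 1, and it leaves tight bounds open.
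3. Losses are replaced by deterministic equivalents, with no control of the error.

In this work we remove all three restrictions at once.

**Model and results.** Let $T$ be the entrant's *margin*: the incumbent's performance loss minus the loss the entrant could reach with infinite data. Our main result (Theorem 3) is

$$
N_E^*\;\asymp\;T^{-1/\nu}\left(1+\min\left\{\frac{\sigma_E}{T},\ \frac{T}{(T-J_E)_+}\right\}\right),
$$

with an explicit logarithmic factor at one value of $\delta$. Here $\nu$ is the single-objective scaling exponent and $\sigma_E$ measures the noise created by mixing labels. The quantity $J_E$ is the extra loss incurred by meeting the safety constraint through regularization alone. We also determine $T$ up to constants from the incumbent's dataset size $N_I$ and the two constraints.

The formula settles both open questions of [JJS] and shows new behavior. For $\delta>1$, the threshold changes by a polynomial factor as $T$ falls from $2J_E$ to $J_E$, and the steepest exponent in Theorem 5 of [JJS] does not occur. Even for $\delta<1$, the growth of $N_E^*$ in $N_I$ need not keep slowing down: when both companies are constrained, it can become linear again.

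We also remove restrictions 1 and 3 under the original safety measure (Theorem 7), and we find the threshold for arbitrary learning algorithms (Theorem 8).

**Technical tool: Constrained scaling laws.** We characterize the data needed to meet a performance target and a safety target simultaneously (Theorem 11). Near the transition, constant-factor risk bounds are too coarse for this. We therefore estimate the expected shrinkage of ridge regression with relative error $O(1/N)$, uniformly down to zero regularization (Lemma 10).

### 1.1 Related work

We draw on research about *competition between model providers* and about *scaling laws for linear regression*.

**Competition between model providers.** The marketplace, the threshold and the multi-objective deterministic equivalent are all due to [JJS]. To our knowledge, their bounds are the best previously known for this problem. Later work on safety regulation and market incentives, such as [LKH25, T26], concerns investment decisions rather than data requirements.

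**Scaling laws and high-dimensional linear regression.** The crossover from exponent $\nu$ to $\nu/(\nu+1)$ appears for noisy labels in [CLKZ21] and for mixed labels in [JJS]. Dimension-free deterministic equivalents for single-objective ridge regression are proved in [CM24, MS24]. They are extended in [WCMM26] to data mixtures that share one regression function. We need two conflicting regression functions and finer estimates in expectation, so we give a direct proof. It uses the leave-one-feature-out method of [BLLT20], and it defines the effective regularizer through an expected resolvent, in the spirit of [JSSHG20].

The estimator in Theorem 8 fits each objective separately and then combines the fits. This idea appears in [RC+23], and [WKTY25] shows that it can beat direct regularization in sparse problems.

## 2 Model

We recall the marketplace of [JJS], in the version from their Appendix E.

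### 2.1 Linear regression-based marketplace

Vectors $\beta_1$ and $\beta_2$ specify the performance-optimal and safety-optimal outputs. A company draws $N$ independent inputs. Independently for each input $x$, it assigns the label $\langle\beta_1,x\rangle$ with probability $\alpha\in[1/2,1]$ and the label $\langle\beta_2,x\rangle$ with probability $\epsilon=1-\alpha$. It then fits $\hat\beta=X^\top(XX^\top+N\lambda I)^{-1}y$ with $\lambda\in[0,1]$. Its losses are

$$R_j(N,\epsilon,\lambda)=\mathbb E\langle\hat\beta-\beta_j,x\rangle^2,\qquad j=1,2,$$

where the expectation is over the objectives, the training data and a fresh input. Under a safety constraint $\tau$, its best performance is

$$F(N,\tau)=\min\{R_1:\ \epsilon\in[0,\tfrac12],\ \lambda\in[0,1],\ R_2\le\tau\},$$

with $\min\emptyset=\infty$. Let $L=\mathbb E\langle\beta_1-\beta_2,x\rangle^2$. Throughout, the constraints of the incumbent and the entrant satisfy $L/4\le\tau_I\le\tau_E\le\infty$, and the incumbent can meet its own constraint.

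**Definition 1.** The *market-entry threshold* $N_E^*$ is the least integer $N\ge1$ with $F(N,\tau_E)\le F(N_I,\tau_I)$.

### 2.2 Model discussion

In [JJS], exactly a fraction $\alpha$ of the inputs receives performance labels, and $\alpha$ is treated as continuous after passing to deterministic equivalents. Independent labelling gives every real $\alpha$ a meaning at finite $N$.

The comparison with [JJS] does not depend on this choice. **All of our results on ridge regression also hold when $R_1,R_2$ are the expected deterministic equivalents of [JJS].** The proofs use only Lemmas 9 and 10, which we establish for both definitions.

### 2.3 Assumptions on the regression problem

Inputs have the form $x=\sum_{i\ge1}\sqrt{\lambda_i}\,\mathsf z_iv_i$, where the $v_i$ are orthonormal and the $\mathsf z_i$ are i.i.d., centered, sub-Gaussian and of unit variance. The objectives are independent of the inputs. As in [JJS], for some $\gamma,\delta>0$ and $\rho\in[0,1)$,

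$$\lambda_i=i^{-1-\gamma},\qquad \mathbb E\langle\beta_j,v_i\rangle^2=i^{-\delta},\qquad \mathbb E\langle\beta_1,v_i\rangle\langle\beta_2,v_i\rangle=\rho\, i^{-\delta}.$$

For the true losses we also assume one of two conditions. Either $\mathsf z_i$ is symmetric, or $\mathbb E\langle\beta_j,v_i\rangle\langle\beta_{j'},v_{i'}\rangle=0$ for $i\ne i'$, as in Example 1 of [JJS].

Write

$$p=1+\gamma,\quad \nu=\min(2p,\gamma+\delta),\quad \nu'=\min(p,\gamma+\delta),\quad w_i=i^{-p-\delta},\quad \zeta=\sum_iw_i,$$

so that $L=2(1-\rho)\zeta$. The single-objective rate and its approximate inverse are

$$g(x)=x^{-\nu}\Lambda(x),\qquad n(T)=\max\{1,(\Lambda(1/T)/T)^{1/\nu}\},$$

where $\Lambda(x)=\log(2+x)$ if $\delta=2+\gamma$, and $\Lambda=1$ otherwise. Define $g_1,n_1$ in the same way, with $\nu'$ in place of $\nu$ and with the logarithm present when $\delta=1$.

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\gamma$, $\delta$ and the law of $\mathsf z_i$. They are uniform in $\rho$, the constraints and the dataset sizes.

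## 3 Warm Up: Two Ways to Obtain Safety with Infinite Data

**Mixing labels.** For $\tau\ge L/4$, set

$$\mu=(1-\sqrt{\tau/L})_+\in[0,\tfrac12],\qquad G=\mu^2L,\qquad \sigma=\mu L.$$

With infinite data it is optimal to take $\epsilon=\mu$ and $\lambda=0$, which gives $F(\infty,\tau)=G$ [JJS, Appendix E.1]. With finite data, the conflicting labels act like noise with variance of order $\sigma$.

**Shrinking.** A company could instead use only performance labels, together with a regularizer $\kappa$. Define

$$\bar r_i=\frac{\kappa}{\kappa+\lambda_i},\qquad a(\kappa)=\frac1\zeta\sum_iw_i\bar r_i,\qquad b(\kappa)=\sum_iw_i\bar r_i^2,\qquad \phi=La-b.$$

With infinite data, its performance loss is $b(\kappa)$ and its safety loss is $L-\phi(\kappa)$. For $\tau<L$, let $\kappa_*$ be the least $\kappa\in(0,1]$ with $\phi(\kappa)\ge L-\tau$, and put

$$J=b(\kappa_*)-G.$$

Set $J=\infty$ if there is no such $\kappa$, and $J=0$ if $\tau\ge L$. Thus $J$ is the price of doing without safety labels. Its order is described by

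$$\bar J=\begin{cases}\mu&\text{if }\delta<1,\\ \mu/\log(1/\mu)&\text{if }\delta=1,\\ g(\mu^{-1/p})&\text{if }\delta>1,\end{cases}$$

with $\bar J=0$ when $\mu=0$.

**Lemma 1.** *We have $J\ge G$ and $\min(J,\sigma)\asymp\min(\bar J,\sigma)$.*

The proof is in Appendix A. Suppose that $\delta>1$, $\delta\neq2+\gamma$, $\rho$ is fixed and $\mu$ is small. Then $J\asymp\mu^{\nu/p}$, which is far below $\sigma$. A company with little data may therefore prefer to pay $J$ and avoid the noise.

## 4 General Analysis of the Market-entry Threshold

Subscripts $I$ and $E$ mean that $\mu,G,\sigma,J,\bar J$ are evaluated at $\tau_I$ and $\tau_E$. We write $D=G_I-G_E$. Full proofs are in Appendix B.

### 4.1 Technical tool: A scaling law under a safety constraint

**Theorem 2.** *If $F(N,\tau)<\infty$, then*

$$F(N,\tau)-G\;\asymp\;\mathcal X(N,\tau):=g(N)+\min\left\{\bar J,\ g(N/\sigma)^{1/(\nu+1)}\right\},$$

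*where the minimum is $0$ if $\sigma=0$.*

For $\delta>1$ and small $\mu$, the excess loss first falls with exponent $\nu$. It then stays on a plateau of height $\bar J$, and finally falls with exponent $\nu/(\nu+1)$. The plateau ends when there is enough data to average out the noise from safety labels.

### 4.2 Finite data for the incumbent and a constraint for the entrant

For $T>0$, with the convention $T/0=\infty$, define

$$\Psi_\tau(T)=n(T)\left(1+\min\left\{\frac\sigma T,\ \frac{T}{(T-J)_+}\right\}\right).$$

**Theorem 3 (Main theorem).** *Let $\gamma,\delta>0$, $\rho\in[0,1)$ and $1\le N_I\le\infty$. The margin $T=F(N_I,\tau_I)-G_E$ equals $D$ if $N_I=\infty$, and satisfies $T\asymp D+\mathcal X(N_I,\tau_I)$ otherwise. If $T>0$, then*

$$N_E^*\asymp\Psi_{\tau_E}(T).$$

*If $T=0$, no finite dataset suffices for entry.*

*Proof sketch.* The entrant must learn about $n(T)$ directions. If it mixes labels, each direction costs about $1+\sigma_E/T$ samples. If it only shrinks, it spends $J_E$ of its margin at the outset. Sampling then inflates its loss by a relative amount $n(T)/N$, which must fit within the remaining $T-J_E$. The lower bound shows that no intermediate strategy beats both by more than a constant factor.

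### 4.3 Consequences

The next two corollaries answer the questions left open in Appendices E.3 and E.4 of [JJS]. To omit logarithms, we assume $\delta\ne2+\gamma$ in this subsection.

**Corollary 4.** *If $\tau_E=\infty$ and $\tau_I<L$, then*

$$N_E^*\asymp\min\left\{N_I,\ \max\left(\bar J_I^{-1/\nu},\ (N_I/\sigma_I)^{1/(\nu+1)}\right),\ G_I^{-1/\nu}\right\}.$$

For $\delta<1$, this matches the upper bound of [JJS]. For $1<\delta<2+\gamma$, fixed $\rho$ and small $\mu_I$, the exponent of $N_I$ instead takes the successive values $1,\ 0,\ \frac1{\nu+1},\ 0$.

**Corollary 5.** *If $N_I=\infty$ and $D>0$, then $N_E^*\asymp\Psi_{\tau_E}(D)$. In particular,*

$$N_E^*\asymp\begin{cases}D^{-1/\nu}&\text{if }D\ge2J_E,\\ D^{-1/\nu}+\sigma_ED^{-(\nu+1)/\nu}&\text{if }D\le J_E.\end{cases}$$

For example, take $\gamma=1$ and $\delta=2$, fix $\rho$, and let $\mu_E\to0$. The threshold has order $\mu_E^{-1/2}$ at $D=2J_E$ and order $\mu_E^{-1}$ at $D=J_E$. So halving the margin squares the required data. For fixed $\mu_E>0$ and $D\to0$, the threshold grows as $D^{-4/3}$, whereas the idealized safety measure of [JJS] gives $D^{-3/2}$.

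**Corollary 6.** *If $\delta<1$, $\tau_I<L$ and $N_I<\infty$, then*

$$N_E^*\asymp\min\left\{N_I,\ \ \left(\frac{N_I}{\sigma_I}\right)^{\frac1{\nu+1}}+\frac{\sigma_E}{\sigma_I}N_I,\ \ D^{-1/\nu}\left(1+\frac{\sigma_E}D\right)\right\},$$

*where the last entry is omitted if $D=0$.*

When $\mu_I^2\ll\mu_E\ll\mu_I$, the exponent of $N_I$ takes the successive values $1,\ \frac1{\nu+1},\ 1,\ 0$. In the third regime, label noise limits both companies, and the entrant needs a fixed fraction of the incumbent's data, of order $\mu_E/\mu_I$.

### 4.4 Other safety measures and other learning algorithms

The main body of [JJS] replaces the constraint $R_2\le\tau$ by $\alpha^2L\le\tau$. Let $F^\circ$ and $N_E^\circ$ be the resulting loss and threshold, and write $\sigma'=(1-2\mu)\sigma$.

**Theorem 7.** *Let $T=F^\circ(N_I,\tau_I)-G_E$, and suppose that $T>0$. Then*

$$T\asymp D+\min_{1\le k\le N_I}\left[g(k)+\sigma_I'g_1(k)+\frac{\sigma_Ik}{N_I}\right],\qquad N_E^\circ\asymp\Big(n(T)+n_1(T/\sigma_E')\Big)\left(1+\frac{\sigma_E}T\right).$$

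*Here $n_1(\infty)=1$, and $T=D$ if $N_I=\infty$.*

Setting $\tau_E=\infty$ or $N_I=\infty$ recovers Theorems 1, 4 and 5 of [JJS]. It also supplies logarithmic factors at $\delta\in\{1,2+\gamma\}$ that are not recorded there. The condition $\tau_I\ge9L/16$ of their Theorem 5 is no longer needed.

Finally, suppose each company may request one label of its choice per input and apply any estimator, subject to $R_2\le\tau$. We keep the assumption $F(N_I,\tau_I)<\infty$.

**Theorem 8.** *Suppose the pairs $(\langle\beta_1,v_i\rangle,\langle\beta_2,v_i\rangle)$ are independent centered Gaussian vectors. If both companies may use arbitrary estimators, the market-entry threshold has order*

$$\min\{N_I,\ D^{-1/(\gamma+\delta)}\}.$$

So a weaker safety constraint permits entry with finite data whatever algorithm the incumbent uses. The intermediate regimes and the transition come from pooling both kinds of labels in one ridge regression.

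## 5 Deriving Scaling Laws under a Safety Constraint

The results of this section are proved in Appendix C, without using Section 4.

### 5.1 An exact decomposition

**Lemma 9.** *There are numbers $A\in(0,1]$, $B\ge\zeta A^2$ and $V\ge0$, independent of $\epsilon$ and $\rho$ and continuous in $\lambda$, such that*

$$
\begin{aligned}
R_1&=\epsilon^2L+\epsilon(1-2\epsilon)LA+(1-\alpha\epsilon L/\zeta)B+\alpha\epsilon LV,\\
R_2&=R_1+(1-2\epsilon)(1-A)L.
\end{aligned}\tag{1}
$$

*With $u=\epsilon+(1-2\epsilon)A/2$, it follows that*

$$R_1=u^2L+W,\qquad R_2=(1-u)^2L+W,\qquad \tfrac12B+\alpha\epsilon LV\le W\le B+\alpha\epsilon LV.\tag{2}$$

We call $u$ the *effective safety share*. Both safety labels and shrinkage increase $u$, but only the labels contribute to the noise term $\alpha\epsilon LV$.

### 5.2 Finite-sample estimates

**Lemma 10.** *For each $N\ge1$ there is a continuous function $\kappa$ of $\lambda\in[0,1]$, with $\kappa\ge\lambda$ and $\kappa\asymp\lambda+N^{-p}$, such that the following holds. With $k=\kappa^{-1/p}$,*

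$$A\asymp a(\kappa),\qquad B\asymp b(\kappa),\qquad V\asymp k/N,$$

$$\left|\frac{A}{a(\kappa)}-1\right|\le\frac CN,\qquad \frac{ck-C}N\le\frac{B}{b(\kappa)}-1\le\frac{Ck}N.\tag{3}$$

*In particular, $1\lesssim k\lesssim N$, and every $k\in[1,cN]$ arises from some $\lambda$.*

### 5.3 Meeting two targets at once

Call $(\ell,\tau)$ *attainable* with $N$ points if some $(\epsilon,\lambda)$ gives $R_1\le\ell$ and $R_2\le\tau$.

**Theorem 11.** *Let $\tau\ge L/4$, let $\ell$ be finite with $G<\ell\le\tau$, and put $T=\ell-G$. The pair $(\ell,\tau)$ is attainable with $N$ points if $N\ge C\Psi_\tau(T)$, and only if $N\ge c\Psi_\tau(T)$.*

## 6 Discussion

We characterized market entry when both companies have finite data and both are held to a safety standard on the models they train.

**Implications for regulation.** The central finding of [JJS], that unequal scrutiny lowers the data barrier, holds in all the settings we studied. The size of the effect can be sensitive to the rules. For smooth objectives, a small change in either constraint can rule out entry by shrinkage and raise the required data by a polynomial factor.

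**Limitations.** Our bounds hold up to constants, and safety is required in expectation. The transition in Theorem 3 is located in terms of the exact margin $T$. When $N_I$ is finite and $T\asymp J_E\ll\sigma_E$, our constant-factor estimate of $T$ does not decide which side of the transition applies, so the incumbent's actual loss is needed.

## Appendix A: Proofs for Section 3

### A.1 Facts

Let $0<\kappa\lesssim1$ and $k=\kappa^{-1/p}$.

**(F1)** *We have $a(\kappa)\asymp g_1(k)$ and $b(\kappa)\asymp g(k)$. The sums over $i$ of $1-\bar r_i$, of $(1-\bar r_i)^2$ and of $\bar r_i(1-\bar r_i)$ all have order $k$, even after one index is deleted.*

To see this, split each sum at $i=k$, using $\bar r_i\asymp\min\{1,(i/k)^p\}$ and $1-\bar r_i\asymp\min\{1,(k/i)^p\}$. For $m=1,2$ this gives

$$\sum_iw_i\bar r_i^m\asymp k^{-mp}\sum_{i\le k}i^{(m-1)p-\delta}+k^{-\gamma-\delta}.$$

The logarithms arise when the sum on the right is harmonic.

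**(F2)** *We have $c\le\kappa a'/a\le1$ and $0<\kappa b'/b\le2$. Hence there is a constant $\eta_0>0$ such that $\phi'\ge La'/2$ wherever $b\le\eta_0La$.*

The identity $\kappa\,\partial_\kappa\bar r_i=\bar r_i(1-\bar r_i)$ gives positivity and the upper bounds. For the lower bound, let $j=\lceil k\rceil$. We have $1-\bar r_i\gtrsim1$ for $i\le2j$. These indices carry a constant fraction of $a$, because $\sum_{i>2j}w_i\lesssim\sum_{j\le i\le2j}w_i\le2\sum_{j\le i\le2j}w_i\bar r_i$.

**(F3)** *For $x\gtrsim1$ we have $n(g(x))\asymp x$, and $g(x)\lesssim T$ is equivalent to $x\gtrsim n(T)$. Taking $x$ to be a large multiple of $n(T)$ makes $g(x)$ an arbitrarily small multiple of $T$. The same holds for $g_1,n_1$. For $\sigma>0$, the quantity $Y=g(N/\sigma)^{1/(\nu+1)}$ satisfies $n(Y)\sigma/Y\asymp N$.*

These statements follow by substituting the definitions.

### A.2 Proof of Lemma 1

The case $\mu=0$ is trivial. Otherwise, $L-\tau=\mu(2-\mu)L$ lies in $[\sigma,2\sigma]$.

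Suppose $J<\infty$, and evaluate $a,b$ at $\kappa_*$. Cauchy–Schwarz gives $\zeta a^2\le b$, and $L\le2\zeta$, so $La^2/4\le b/2$. Hence

$$(1-a/2)^2L\le L-\phi(\kappa_*)\le\tau,$$

which gives $a/2\ge\mu$. Therefore $G\le b/2$ and $J\ge b/2\ge G$. By (F1), $a\ge2\mu$ implies $b\gtrsim\bar J$. So $J\gtrsim\bar J$. Both lower bounds are trivial if $J=\infty$.

It remains to show that $J\lesssim\bar J$ when $\bar J\le\eta\sigma$ for a small constant $\eta$. In this case $\mu$ is small, so some $\kappa\le1$ has $a(\kappa)=3\mu$. By (F1), $b(\kappa)\asymp\bar J$, so $b(\kappa)\le\sigma$ for small $\eta$. Then $\phi(\kappa)\ge2\sigma\ge L-\tau$, and $J\le b(\kappa)\lesssim\bar J$. ∎

## Appendix B: Proofs for Section 4

Lemmas 9 and 10 give $R_1\le R_2$ and $R_1\lesssim1$. By (2), $R_2\le\tau$ forces $u\ge\mu$, and $W>0$. Hence, for finite $N$ with $F(N,\tau)<\infty$,

$$G<F(N,\tau)\le\min\{\tau,C\}.\tag{4}$$

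### B.1 Proof of Theorem 2

Let $T=F(N,\tau)-G$, and let $Y$ be as in (F3), with $Y=0$ if $\sigma=0$.

**Lower bound.** By (4) and Theorem 11, $N\gtrsim\Psi_\tau(T)$. This gives $T\gtrsim g(N)$. If $T\le J$, it also gives $N\gtrsim n(T)\sigma/T$, so $T\gtrsim Y$. Thus $T\gtrsim g(N)+\min(J,Y)$.

**Upper bound.** For bounded $N$, (4) gives $T\lesssim g(N)$. Otherwise put $T'=C'(g(N)+\min(J,Y))$ with $C'$ large. If $J\le Y$, then $T'\ge2J$, so $\Psi_\tau(T')\le3n(T')$. If $J>Y$, then $n(T')\sigma/T'\lesssim N/C'$.

In both cases, $\Psi_\tau(T')/N$ is as small as we wish once $N$ and $C'$ exceed suitable constants. If $G+T'\le\tau$, Theorem 11 gives $T\le T'$. If not, (4) gives the same conclusion.

**Replacing $J$ by $\bar J$.** The value $T''=g(N)+\sigma$ satisfies $n(T'')\sigma/T''\lesssim N$, so

$$Y\lesssim g(N)+\sigma.\tag{5}$$

Hence $g(N)+\min(J,Y)\asymp g(N)+\min(J,\sigma,Y)$, and likewise with $\bar J$. Lemma 1 completes the proof. ∎

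### B.2 Proofs of Theorem 3 and Corollaries 4–6

Let $\ell=F(N_I,\tau_I)$. Then $T=D+(\ell-G_I)$, so Theorem 2 gives the estimate of $T$. We have $\ell\le\tau_I\le\tau_E$, by (4) if $N_I$ is finite and by $G_I\le L/4$ otherwise. Entry with $N$ points means exactly that $(\ell,\tau_E)$ is attainable. Theorem 11 therefore gives Theorem 3 when $T>0$, and (4) covers $T=0$.

Corollaries 4 and 5 follow by substitution. Here $n(T)\asymp T^{-1/\nu}$ because $T\lesssim1$.

For Corollary 6, note that $\delta<1$ gives $\bar J\gtrsim\sigma$, and hence $J\gtrsim\sigma$ by Lemma 1. Considering $T\le J_E$ and $T>J_E$ separately, we obtain

$$\Psi_{\tau_E}(T)\asymp\psi(T):=T^{-1/\nu}(1+\sigma_E/T).$$

By (5), $T\asymp\max\{D,N_I^{-\nu},Y\}$ with $Y=(\sigma_I/N_I)^{\nu/(\nu+1)}$. The second and third entries in the corollary are $\psi(Y)$ and $\psi(D)$.

If $\sigma_IN_I^\nu\le1$, then $Y\le N_I^{-\nu}$, and $\psi(N_I^{-\nu})\asymp N_I$ because $\sigma_E\le\sigma_I$. Otherwise $Y>N_I^{-\nu}$ and $\psi(Y)\le2N_I$. Since $\psi$ is decreasing, the formula follows in both cases. ∎

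### B.3 Proof of Theorem 7

The constraint now reads $\epsilon\ge\mu$. For $\epsilon\in[\mu,1/2]$, the bound $A\le1$ gives

$$\epsilon^2-\mu^2+\epsilon(1-2\epsilon)A\ \ge\ (\epsilon-\epsilon^2-\mu^2)A\ \ge\ \mu(1-2\mu)A.$$

So (1) yields $R_1-G\ge\sigma'A+B/2+\sigma V/2$. At $\epsilon=\mu$ it yields $R_1-G\le\sigma'A+B+\sigma V$. As $\lambda$ varies, $k$ covers an interval whose endpoints have orders $1$ and $N$. By Lemma 10 and (F1),

$$F^\circ(N,\tau)-G\asymp\min_{1\le k\le N}\left[g(k)+\sigma'g_1(k)+\sigma k/N\right].$$

Applied to the incumbent, this gives the estimate of $T$.

Applied to the entrant, it shows that entry requires some $k\gtrsim n(T)+n_1(T/\sigma_E')$ with $N\gtrsim k(1+\sigma_E/T)$. Conversely, take $k$ and then $N$ to be large multiples of these bounds. By (F3), each of the three terms is then a small multiple of $T$, so entry is possible. ∎

### B.4 Proof of Theorem 8

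Let $\bar\nu=\gamma+\delta$ and $\theta_j=(\sqrt{\lambda_i}\langle\beta_j,v_i\rangle)_{i\ge1}$. View estimators, in the same coordinates, as elements of the Hilbert space of square-integrable $\ell_2$-valued random variables.

Given an estimator, let $(1-u)\theta_1+u\theta_2$ be its projection on the line through $\theta_1$ and $\theta_2$, and let $W$ be its squared distance from that line. Then $R_1=u^2L+W$ and $R_2=(1-u)^2L+W$. So $R_2\le\tau$ implies $R_1\ge G+W$.

**Lower bound.** The Gaussian vectors $\theta_\pm=(\theta_1\pm\theta_2)/2$ are independent, and the projection equals $\theta_++(1-2u)\theta_-$. Reveal the inputs, the vector $\theta_-$, and the $N$ outputs of $\theta_+$. Together these determine every label the company could request.

The conditional covariance of $\theta_+$ is $\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}$, where $\Gamma=\frac{1+\rho}2\operatorname{diag}(w_i)$ and $\Pi$ is an orthogonal projection of rank at most $N$. Its trace is at least $\frac12\sum_{i>N}w_i$. Hence $W\gtrsim N^{-\bar\nu}$.

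**Upper bound.** Let $N\ge2$. Rescale the input coordinates so that the eigenvalues become $i^{-1-\bar\nu/2}$. This leaves $\theta_1,\theta_2$ unchanged and gives an instance of our model with both exponents equal to $\bar\nu/2$.

Fit $\hat\theta_j$ by ridgeless regression on $\lfloor N/2\rfloor$ points labelled by objective $j$. By Lemma 10 and (F1), each fit has error $B\lesssim N^{-\bar\nu}$. By the triangle inequality, every convex combination of the two fits has $W\le B$. By Lemma 9 and symmetry, the coordinate $u$ of these combinations ranges over $[A/2,1-A/2]$.

Let $G<\ell\le\tau$ with $\ell-G\ge2B$, and define $u_0$ as in Step 1 of Appendix C.4. Use $\hat\theta_1$ if $u_0\le A/2$, and the combination with $u=u_0$ otherwise. The computation in that step gives $R_1\le\ell$ and $R_2\le\tau$.

**Conclusion.** The incumbent's optimal loss is at most $\min\{\tau_I,C\}$, since ridge regression is available to it. With the two bounds above, this shows that the loss exceeds $G_I$ by an amount of order $N_I^{-\bar\nu}$. So the margin satisfies $T\asymp D+N_I^{-\bar\nu}\lesssim1$. The same two bounds, applied to the entrant, give a threshold of order $T^{-1/\bar\nu}$. ∎

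## Appendix C: Proofs for Section 5

**Notation.** Let $z_i\in\mathbb R^N$ collect the $i$th standardized coordinate of the $N$ inputs, and write $Z\theta=\sum_i\theta_iz_i$. Let $\theta_j=(\sqrt{\lambda_i}\langle\beta_j,v_i\rangle)_{i\ge1}$ for $j=1,2$. For a finite set $S$ of indices, define

$$K_S=N\lambda I+\sum_{j\notin S}\lambda_jz_jz_j^\top,\qquad M_S=K_S^{-1}\Big(\sum_{j\notin S}\lambda_j^2z_jz_j^\top\Big)K_S^{-1}.$$

We omit $S$ when it is empty and write $i$ for $\{i\}$. In these coordinates the ridge estimator is $Hy$, where $(Hy)_j=\lambda_jz_j^\top K^{-1}y$. We have $H^\top H=M$ and $R_j=\mathbb E\|Hy-\theta_j\|^2$.

### C.1 Proof of Lemma 9 for the true losses

Let $\Delta=\theta_1-\theta_2$ and $\bar\theta=\theta_1-\epsilon\Delta$. Then $y=Z\bar\theta+\xi\odot Z\Delta$, where $\odot$ is the entrywise product. The entries of $\xi$ are independent of each other and of everything else, with mean zero and variance $\alpha\epsilon$. Thus

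$$R_1=\mathbb E\|\epsilon\Delta+(I-HZ)\bar\theta\|^2+\alpha\epsilon\sum_{l=1}^N\mathbb E\big[M_{ll}(Z\Delta)_l^2\big].$$

We have $\|H\|^2\le\|K^{-1}\|$. The latter is largest at $\lambda=0$, where it has all moments by Lemma 12(a). So these expectations are bounded quadratic forms in the objectives and are continuous in $\lambda$, and we may expand them in coordinates. Terms involving two distinct coordinates vanish, either because the coefficients are uncorrelated or by the symmetry $z_i\mapsto-z_i$.

Put $r_i=(1+\lambda_iz_i^\top K_i^{-1}z_i)^{-1}$ and $s_i=z_i^\top M_iz_i$. The Sherman–Morrison formula gives $K^{-1}z_i=r_iK_i^{-1}z_i$. Hence the $i$th column of $I-HZ$ has $i$th entry $r_i$ and squared norm $r_i^2(1+s_i)$. Moreover,

$$\mathbb E\Delta_i^2=\frac{Lw_i}\zeta,\qquad \mathbb E\Delta_i\bar\theta_i=(1-2\epsilon)\frac{Lw_i}{2\zeta},\qquad \mathbb E\bar\theta_i^2=\Big(1-\frac{\alpha\epsilon L}\zeta\Big)w_i.$$

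Since the samples are exchangeable, we obtain the formula for $R_1$ with

$$A=\frac1\zeta\sum_iw_i\mathbb Er_i,\qquad B=\sum_iw_i\mathbb E[r_i^2(1+s_i)],\qquad V=N\,\mathbb E[M_{11}\Xi],$$

where $\Xi=\zeta^{-1}\sum_iw_i(z_i)_1^2$. Cauchy–Schwarz gives $B\ge\zeta A^2$. Replacing $\epsilon$ by $1-\epsilon$ gives $R_2$, which proves (1).

For (2), note that $1-2u=(1-2\epsilon)(1-A)$ and

$$R_1-u^2L=(1-\alpha\epsilon L/\zeta)B-\tfrac14(1-2\epsilon)^2LA^2+\alpha\epsilon LV.$$

The bounds on $W$ follow from $A^2\le B/\zeta$, from $\alpha\epsilon+(1-2\epsilon)^2/4=1/4$, and from $L\le2\zeta$. ∎

### C.2 Proof of Lemma 10 for the true losses

Take $\kappa=1/\mathbb E\operatorname{Tr}K^{-1}$. It is continuous in $\lambda$ by dominated convergence, and $K\succeq N\lambda I$ gives $\kappa\ge\lambda$. Lemma 12(a) gives its order. Lemma 12(c) gives the claims about $A$. It also shows that $\sum_iw_i\mathbb Er_i^2$ has order $b(\kappa)$ and equals $b(\kappa)(1+O(1/N))$.

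The vector $z_i$ is independent of $M_i$. So Lemma 13 gives $\mathbb Es_i=\mathbb E\operatorname{Tr}M_i\asymp k/N$ and $\|s_i\|_{L^2}\lesssim\|\operatorname{Tr}M_i\|_{L^2}\lesssim k/N$. Lemma 12(c) now yields $\mathbb E[r_i^2s_i]\asymp\bar r_i^2k/N$. Summing over $i$ proves the claims about $B$.

Since $\|\Xi\|_{L^2}\lesssim1$, Cauchy–Schwarz and Lemma 13 give $V\lesssim k/N$. The variable $\Xi$ is almost surely positive, and its law does not depend on $N$ or $\lambda$. So for a small enough constant $t>0$,

$$\mathbb E[M_{11}\Xi]\ge t\left(\mathbb EM_{11}-\|M_{11}\|_{L^2}\,\mathbb P(\Xi<t)^{1/2}\right)\gtrsim k/N^2.$$

Hence $V\gtrsim k/N$. ∎

### C.3 Lemmas 9 and 10 for the deterministic equivalents

Let $\kappa$ solve $\lambda/\kappa+N^{-1}\sum_i(1-\bar r_i)=1$, and put $Q=1-N^{-1}\sum_i(1-\bar r_i)^2$. In our notation, the expected deterministic equivalent in [JJS, Appendix C.6] is given by

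$$QR_1=(1-\epsilon^2L/\zeta)\,b+\epsilon^2L+\epsilon(1-2\epsilon)L\big[a-b/\zeta+(1-Q)(1-a)\big],$$

and $R_2$ is obtained by replacing $\epsilon$ by $1-\epsilon$. Rearranging gives (1) with

$$A=a,\qquad V=(1-Q)/Q,\qquad B=b(1+V).$$

Then (2) follows as before.

The defining equation shows that $\kappa$ is continuous in $\lambda$ and that $\lambda\le\kappa\lesssim1$. With (F1), it gives $\kappa\asymp\lambda+N^{-p}$. Also by (F1), $1-Q\asymp k/N$ and

$$Q=\frac\lambda\kappa+\frac1N\sum_i\bar r_i(1-\bar r_i)\asymp\frac\lambda\kappa+\frac1N\sum_i(1-\bar r_i)=1.$$

This proves Lemma 10. ∎

### C.4 Proof of Theorem 11

Let $\eta>0$ be a sufficiently small constant. Constants in the intermediate estimates below do not depend on $\eta$.

**Step 1: Mixing succeeds when $N\ge Cn(T)(1+\sigma/T)$.** Take $k$ to be a large multiple of $n(T)$. For large $C$, Lemma 10 shows that this $k$ arises from some $\lambda$, and that $B\le T/4$ and $(\sigma+T)V\le T/4$.

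Put $u_0=(L+\ell-\tau)/(2L)$, so that $\ell+(1-2u_0)L=\tau$. (If $\tau=\infty$, then $u_0=-\infty$.) Since $\ell\le\tau$ and $\tau\ge(1-\mu)^2L$,

$$u_0\le\tfrac12,\qquad u_0\le\mu+T/(2L).$$

If $u_0\le A/2$, take $\epsilon=0$. Then $R_1=B\le\ell$ and $R_2=B+(1-A)L\le\tau$.

Otherwise, some $\epsilon\in[0,u_0]$ gives $u=u_0$. Then $W\le B+u_0LV\le T/2$, and

$$u_0^2L-G=(u_0-\mu)(u_0+\mu)L\le T/2.$$

So $R_1\le\ell$ and $R_2=R_1+(1-2u_0)L\le\tau$.

This proves sufficiency unless $J<T\le\eta\sigma$.

**Step 2: Shrinking succeeds when $J<T\le\eta\sigma$ and $N\ge Cn(T)/\omega$, where $\omega=(T-J)/T$.** Lemma 1 gives $G\le J<T$, so $T\le\ell\le2T$. Therefore

$$b(\kappa_*)=\ell-\omega T\le(1-\omega/2)\ell.$$

Since $T\lesssim\eta$, there is $\kappa\in(\kappa_*,1]$ with $b(\kappa)=(1-\omega/4)\ell$. It has $k\asymp n(T)$, so it arises from some $\lambda$ when $C$ is large.

We have $b(\kappa_*)/b(\kappa)\le1-\omega/4$. By (F2), first $\kappa_*/\kappa\le(1-\omega/4)^{1/2}$, and then $a(\kappa_*)\le(1-c\omega)a(\kappa)$.

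On $[\kappa_*,\kappa]$ we have $La\ge L-\tau\ge\sigma$ and $b\le2\eta\sigma$. So (F2) gives $\phi'\ge La'/2$ there, and

$$\phi(\kappa)\ge L-\tau+c\,\omega La(\kappa).$$

Take $\epsilon=0$. For large $C$, the ratio $k/N$ is a small multiple of $\omega$. By (3),

$$R_1=B\le b(\kappa)\big(1+O(k/N)\big)\le\ell,$$

$$R_2=L-LA+B\le L-\phi(\kappa)+O\big(La(\kappa)k/N\big)\le\tau.$$

Steps 1 and 2 together prove sufficiency.

**Step 3: Necessity.** Suppose $(\epsilon,\lambda)$ attains $(\ell,\tau)$. By (2), $u\ge\mu$ and $W\le T$. Hence

$$B\le2T,\qquad \epsilon LV\le2T,\qquad N\gtrsim k\gtrsim n(T).\tag{6}$$

If $T>\eta\sigma$ or $N>\eta\,n(T)\sigma/T$, then (6) already gives $N\gtrsim\Psi_\tau(T)$. So assume that neither holds. We show that the company is then close to pure shrinkage.

Since $T\lesssim\eta$, both $k$ and $N$ are as large as we wish. By (3), $B\ge b(\kappa)(1+ck/N)$, and so $b(\kappa)\le2T$. Also,

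$$\sigma V\gtrsim\sigma k/N\gtrsim T/\eta.\tag{7}$$

By (6) and (7), $\epsilon/\mu=\epsilon LV/(\sigma V)\lesssim\eta$. So $\chi:=\epsilon/\mu+1/N$ is as small as we wish. Moreover $A\ge2(u-\epsilon)\ge\mu$, which gives $La(\kappa)\gtrsim\sigma$.

*The performance target.* By (7) and $\sigma\lesssim1$, we have $B/\zeta\le V/2$. Then (1) gives

$$\ell\ge R_1\ge B+\alpha\epsilon L(V-B/\zeta)\ge B+\frac{\epsilon LV}4\ge b(\kappa)\Big(1+\frac{ck}N\Big)+\frac\epsilon\mu\cdot\frac{\sigma V}4.\tag{8}$$

*The safety target.* Since $R_1\ge B$, (1) gives $\tau\ge B+L(1-2\epsilon-A)$. Using $B\ge b(\kappa)$, the bound on $A$ in (3), and $\epsilon L=(\epsilon/\mu)\sigma$, we obtain

$$\phi(\kappa)\ge L-\tau-C\chi La(\kappa).$$

On $[\kappa,2\kappa]$ we have $b\le4b(\kappa)\le8\eta\sigma\lesssim\eta La$. So (F2) gives $\phi'\gtrsim La(\kappa)/\kappa$ there. Hence, for a suitable constant $C_1$, the point $\tilde\kappa=(1+C_1\chi)\kappa$ satisfies $\phi(\tilde\kappa)\ge L-\tau$. Here $\tilde\kappa\le2\kappa\le1$ because $\eta$ is small. Thus $\kappa_*\le\tilde\kappa$, and (F2) gives

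$$b(\kappa_*)\le(1+3C_1\chi)\,b(\kappa)\le4b(\kappa).\tag{9}$$

*Combining the two.* Subtracting (9) from (8) yields

$$T-J=\ell-b(\kappa_*)\ \ge\ b(\kappa)\frac{ck-3C_1}N+\frac\epsilon\mu\Big(\frac{\sigma V}4-3C_1b(\kappa)\Big)\ \gtrsim\ b(\kappa)\frac kN.$$

The last inequality holds because $k$ is large and because the bracket is nonnegative, by (7) and $b(\kappa)\le2T$.

If $b(\kappa)\ge T/8$, we conclude that $T>J$ and $N\gtrsim n(T)T/(T-J)$. If $b(\kappa)<T/8$, then (9) gives $J\le T/2$, so $\Psi_\tau(T)\le3n(T)$. In both cases, together with (6), $N\gtrsim\Psi_\tau(T)$. ∎

## Appendix D: Random matrix estimates

### D.1 Standard tools

We use the following standard facts about the vectors $z_j$.

- **(T1)** If $m\ge CN$, the sum of any $m$ fixed distinct terms $z_jz_j^\top$ is at least $(m/4)I$ with probability at least $1-2e^{-cm}$ [V18, Theorem 4.6.1].
- **(T2)** If $\Pi$ is a fixed orthogonal projection of rank $d$, then $\|\Pi z_j\|^2\ge d/2$ with probability at least $1-2e^{-cd}$ [V18, Theorem 6.2.1].
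- **(T3)** For a fixed unit vector $v$ and summable weights $d_i\ge0$, the sum $\sum_id_i(\langle v,z_i\rangle^2-1)$ exceeds $t$ with probability at most $2\exp(-c\min\{t^2/\|d\|_2^2,\ t/\|d\|_\infty\})$ [V18, Theorem 2.8.2].
- **(T4)** For fixed $v$ and fixed symmetric $P$, we have $\|\langle v,z_j\rangle\|_{L^8}\lesssim\|v\|$ and $\operatorname{Var}(z_j^\top Pz_j)\lesssim\operatorname{Tr}P^2$.
- **(T5)** If $f$ is a function of independent variables and $f_l$ does not depend on the $l$th one, then $\operatorname{Var}f\le\sum_l\mathbb E(f-f_l)^2$ (Efron–Stein, [BLM13, Theorem 3.1]).

### D.2 Resolvent estimates

Throughout, $\kappa=1/\mathbb E\operatorname{Tr}K^{-1}$ and $k=\kappa^{-1/p}$.

**Lemma 12.** *Let $|S|\le2$.*

*(a) We have $\kappa\asymp\lambda+N^{-p}$, and every fixed moment of $N\kappa\|K_S^{-1}\|$ is $O(1)$.*

*(b) For $j\in S$, let $t=\kappa z_j^\top K_S^{-1}z_j$. Then $\mathbb Et=1+O(1/N)$ and $\mathbb E(t-1)^2=O(1/N)$. For some constant $t_0\in(0,1)$, we have $\mathbb P(t<t_0)\le Ce^{-cN}$.*

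*(c) Let $r=(1+\lambda_jt/\kappa)^{-1}$. For $1\le m\le8$, we have $\mathbb Er^m=\bar r_j^m(1+O(1/N))$ and $\mathbb Er^m\asymp\bar r_j^m$. If $U\ge0$ is any random variable with $\|U\|_{L^2}\lesssim\mathbb EU$, then $\mathbb E[r^2U]\asymp\bar r_j^2\,\mathbb EU$.*

*Proof.* (a) Put $\kappa_0=\lambda+N^{-p}$. For an integer $d\ge C$, apply (T1) to the first $dN$ indices outside $S$. Their eigenvalues are at least $(dN+2)^{-p}$. So with probability at least $1-2e^{-cd}$,

$$\lambda_{\min}(K_S)\ge N\lambda+c(dN)^{-\gamma}\gtrsim d^{-\gamma}N\kappa_0.$$

Thus $K_S$ is almost surely invertible and $N\kappa_0\|K_S^{-1}\|$ has bounded moments. In particular, $\mathbb E\operatorname{Tr}K^{-1}\lesssim1/\kappa_0$.

For the reverse bound, condition on the $z_i$ with $i\le N/2$, and choose at least $N/2$ orthonormal vectors orthogonal to them. Each such vector $v$ has

$$\mathbb E\,v^\top Kv=N\lambda+\sum_{i>N/2}\lambda_i\lesssim N\kappa_0.$$

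Since $v^\top K^{-1}v\ge1/(v^\top Kv)$, Jensen's inequality gives $\mathbb E\operatorname{Tr}K^{-1}\gtrsim1/\kappa_0$.

(b) Write

$$\frac{t-1}\kappa=\big(z_j^\top K_S^{-1}z_j-\operatorname{Tr}K_S^{-1}\big)+\big(\operatorname{Tr}K_S^{-1}-\operatorname{Tr}K^{-1}\big)+\big(\operatorname{Tr}K^{-1}-\mathbb E\operatorname{Tr}K^{-1}\big).$$

The first term is centered. By (T4) and (a), its variance is $O(1/(N\kappa^2))$.

The second term lies in $[0,2\|K_S^{-1}\|]$, because $K_S^{-1}-K^{-1}$ has rank at most 2 and lies between $0$ and $K_S^{-1}$. Its $L^2$ norm is therefore $O(1/(N\kappa))$.

The third term is centered. Let $K^{(l)}$ be $K$ with row and column $l$ removed, which does not depend on sample $l$. By block inversion, $K^{-1}-((K^{(l)})^{-1}\oplus0)$ has rank one and lies between $0$ and $K^{-1}$. So its trace is at most $\|K^{-1}\|$. By (T5) and (a), the third term has variance $O(1/(N\kappa^2))$. This proves both moment bounds.

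For the tail bound, let $\Pi$ project onto the orthogonal complement of $\{z_i:i\le N/2,\ i\notin S\}$. By (T2), $\|\Pi z_j\|^2\ge N/4$ except with probability $2e^{-cN}$. On that event put $v=\Pi z_j/\|\Pi z_j\|$. This vector is independent of $\{z_i:i>N/2,\ i\notin S\}$. Applying (T3) with deviation $N^{1-p}$ shows that, except with probability $2e^{-cN}$,

$$v^\top K_Sv=N\lambda+\sum_{i>N/2,\ i\notin S}\lambda_i\langle v,z_i\rangle^2\lesssim N\kappa.$$

Cauchy–Schwarz then gives $z_j^\top K_S^{-1}z_j\ge\langle v,z_j\rangle^2/(v^\top K_Sv)\gtrsim1/\kappa$.

(c) Put $x=\lambda_j/\kappa\lesssim N^p$. Then $(r/\bar r_j)^m=f(t)$, where $f(t)=\big(\frac{1+x}{1+xt}\big)^m$. We have $f(1)=1$ and $|f'(1)|\le m$.

On $[t_0,\infty)$ we have $|f''|\lesssim1$, because $1+xt\ge t_0(1+x)$. On $[0,t_0)$ we have $f\lesssim N^{8p}$. Therefore

$$|f(t)-1-f'(1)(t-1)|\lesssim(t-1)^2+N^{8p}\,\mathbf 1\{t<t_0\},$$

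and (b) gives $\mathbb Ef(t)=1+O(1/N)$. The upper bound on $\mathbb E[r^2U]$ follows by Cauchy–Schwarz.

For the lower bounds, let $C_2\ge1$ be a large constant. We have $r\ge\bar r_j/C_2$ when $t\le C_2$, and Markov's inequality gives $\mathbb P(t>C_2)\lesssim1/C_2$. Hence

$$\mathbb E[r^mU]\ge(\bar r_j/C_2)^m\left(\mathbb EU-\|U\|_{L^2}\,\mathbb P(t>C_2)^{1/2}\right)\gtrsim\bar r_j^m\,\mathbb EU.$$

Taking $m=2$, and separately $U=1$, completes the proof. ∎

**Lemma 13.** *For $|S|\le1$ and $1\le l\le N$, both $\mathbb E(M_S)_{ll}$ and $\|(M_S)_{ll}\|_{L^2}$ have order $k/N^2$.*

*Proof.* For $j\notin S$, let $r_{(j)}$ be the variable $r$ of Lemma 12 for the set $S\cup\{j\}$, and let $U_j=(K_{S\cup\{j\}}^{-1}z_j)_l^2$. By the Sherman–Morrison formula,

$$(M_S)_{ll}=\sum_{j\notin S}\lambda_j^2\,r_{(j)}^2\,U_j.$$

By (T4) and Lemma 12(a), $\|U_j\|_{L^4}\lesssim(N\kappa)^{-2}$. By exchangeability of the samples, Cauchy–Schwarz and $K_{S\cup\{j\}}\preceq K$,

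$$\mathbb EU_j=\frac1N\mathbb E\operatorname{Tr}K_{S\cup\{j\}}^{-2}\ge\frac1{N^2}\big(\mathbb E\operatorname{Tr}K^{-1}\big)^2=(N\kappa)^{-2}.$$

Lemma 12(c) and Hölder's inequality now show that both the mean and the $L^2$ norm of the $j$th summand have order

$$\lambda_j^2\bar r_j^2(N\kappa)^{-2}=(1-\bar r_j)^2/N^2.$$

Summing over $j$, with Minkowski's inequality and (F1), proves the lemma. ∎
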